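# What Differential Privacy Leaks Under an Arbitrary Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information a differentially private release can leak under an arbitrary prior. Calmon and Fawaz showed by example that this amount is unbounded, and gave a convex program for the least leaking mapping of a given distortion. We prove that these two problems are dual. In the presence of side information, the largest leakage of an $\epsilon$-differentially private mapping about any secret equals the value of their program with distortion priced at $\epsilon$, up to an additive term logarithmic in the database size. If the secret is the database and $\epsilon\ge1$, the program gives the leakage within a factor of 20 even without side information, and randomized response achieves this for every prior. For general $\epsilon$ and no side information, we characterize the leakage about the database up to universal constants in its value and in $\epsilon$: it is small exactly when the prior splits into few parts, each of which expands. We also show that a single function of the database governs the pointwise leakage of all differentially private mappings.

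## I. Introduction

### A. Motivation

Differential privacy [2] makes no reference to the distribution of the data, but what an adversary learns from a release depends on that distribution. An $\epsilon$-differentially private output carries $O(\epsilon^2n)$ nats about $n$ independent records, and can carry on the order of $\epsilon n$ nats about correlated ones. Neither figure says what happens under a particular model of genetic, social or location data.

Calmon and Fawaz [1] measured privacy by the drop in an adversary's inference cost, which under log-loss is a mutual information. They constructed priors under which a differentially private counting query leaks arbitrarily much. As an alternative, they proposed minimizing the leakage under a distortion constraint, which is a convex program.

Their example raises a general question. Suppose we are given a prior and know only that the release is $\epsilon$-differentially private. How much can it leak, and which property of the prior is responsible?

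### B. Contributions

Let $S$ be a secret and $Y$ the data. The program of [1], with distortion priced at $\epsilon$, has value
$$F(\epsilon)=\min_{p_{\hat Y|S,Y}}\ I(S;\hat Y)+\epsilon\,\mathbb E\,d(Y,\hat Y).$$
We obtain three groups of results, all non-asymptotic.

First, this minimum is also the *maximum* that differential privacy can leak. For every joint law of $S$ and a database of $n$ records from a fixed alphabet, the worst leakage in the presence of side information is $F(\epsilon)-O(\log n)$, with no loss in $\epsilon$ (Theorem 1). If the records are independent given $S$, side information about $S$ alone gives the same leading term (Theorem 2). If $S=Y$ and $\epsilon\ge1$, side information affects the answer by at most a factor of 20 (Theorem 3).

Second, we compare average leakage with the pointwise *information privacy* of [1]. Each prior has an exposure function $g$ on databases. Up to exponential tails, no output of any $\epsilon$-differentially private mapping raises the log-probability of the true database $y$ by more than $g(y)$. Moreover, one $4\epsilon$-differentially private mapping raises it by at least that much (Theorem 4).

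Third, we characterize the leakage about the database for every prior and every $\epsilon$, without side information. Up to universal constants, it equals both a maximum over partitions into poorly expanding cells and a minimum over partitions into internally expanding cells (Theorems 5 and 6). Thus both large and small leakage always have a geometric certificate.

### C. Related Work

The bounds $O(\epsilon n)$ and $O(\epsilon^2n)$, their tightness, and versions for independent groups of records appear in [4]–[6]. Related results concern min-entropy leakage [7], max-information [8] and conditional mutual information [9]. These works either assume independence or take the worst prior. The harm caused by correlation is illustrated in [1], [10], [11].

The closest question to ours is that of Ghosh and Kleinberg [12], who also fix the prior and take the worst private mechanism. They study the posterior odds of one record, for positively affiliated or weakly dependent priors. We know of no earlier two-sided estimate of the mutual information that holds for all priors. Rate-distortion theory is used in [13], [14] to compare the best privacy levels attainable at a given distortion, which is a different problem.

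The upper bound in Theorem 1 is the coupling argument behind private Fano inequalities [15], [16]; our contribution is the matching lower bound. Sums of a divergence and $\epsilon$ times a transport cost govern private tests between two distributions [17]–[19], and Lemma 1 is a version of the duality for such sums [20]. Robust and private estimation are known to be closely related [21], [22] through the exponential mechanism [23]. Normalizing that mechanism doubles $\epsilon$, a loss that the decoder of Section IV avoids.

We borrow several other ideas. Theorem 3 combines hashed randomized response [24] with a chain-rule argument in the spirit of [25]. Theorem 4 uses the optimality condition for log-optimal portfolios [26] to produce a change of density like Maurey's [27]. Theorem 6 is closest in form to Austin's decomposition of a measure into concentrated pieces [28], whose number is bounded through total correlation. Our decomposition is controlled by leakage and has a converse. Its proof selects a set minimizing an expansion ratio, a device familiar from [29].

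Section II gives the model and Section III the convex program. Section IV proves the duality results, Section V compares privacy metrics, and Section VI gives the geometric characterization. Section VII concludes.

## II. General Setup and Threat Model

### A. General setup

All alphabets are finite, logarithms are natural, and $x^+=\max\{x,0\}$. Alice holds data $Y$ in a metric space $(\mathcal Y,d)$, jointly distributed with a secret $S$ according to a prior $p$. Values of $S$ of probability zero are discarded. We call $Y$ a *database* when $\mathcal Y=\mathcal X^n$ and $d$ is the Hamming distance. Alice sends Bob an output $U$ drawn from a mapping $M(\cdot|Y)$.

**Definition 1** ([2], [3]). For $\epsilon>0$, the mapping $M$ is *$\epsilon$-differentially private* ($\epsilon$-DP) if $M(u|y)\le e^{\epsilon d(y,y')}M(u|y')$ for all $u$ and all $y,y'\in\mathcal Y$.

For databases this is the usual pure differential privacy. The condition also applies at points of prior probability zero.

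We call a positive function *$\epsilon$-regular* if its logarithm is $\epsilon$-Lipschitz. Sums, positive multiples, reciprocals, minima and maxima of $\epsilon$-regular functions are $\epsilon$-regular.

We use two standard facts. For any random variable $T$,
$$I(S;T)=\sup\Big\{\mathbb E\,\psi(S,T):\ \sum_s p(s)e^{\psi(s,t)}\le1\ \text{ for all }t\Big\}.\tag{1}$$
For a random variable $K$ with values in the nonnegative integers,
$$H(K)\le1+\log(\mathbb EK+1).\tag{2}$$

### B. Threat model

As in [1], Bob knows $p$ and $M$, is computationally unbounded, and uses the log-loss. His average cost gain is $I(S;U)$.

**Definition 2.** The *leakage of differential privacy* under $p$ is $L(\epsilon)=\sup I(S;U)$, taken over all $\epsilon$-DP mappings.

Other facts may already be public when the mapping is chosen. We model them by a variable $Z$ jointly distributed with $(S,Y)$. When $Z=z$, Alice may use any $\epsilon$-DP mapping $M_z$, and Bob's gain from the release is $I(S;U|Z)$.

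**Definition 3.** The *leakage with side information* is
$$L^+(\epsilon)=\sup_{Z,\,(M_z)}\ \big\{I(S;U|Z)-I(Y;Z|S)\big\}.$$

The subtracted term is zero when $Z$ concerns only the secret, meaning $Z\to S\to Y$. In particular it is always zero when $Y$ is a function of $S$. Some such charge is needed in general, since otherwise $Z$ could be the secret encrypted with a key taken from an unrelated $Y$. Taking $Z$ constant shows that $L\le L^+$.

## III. A Convex Formulation for the Leakage

### A. The privacy-accuracy program and its dual

The privacy-accuracy tradeoff of [1, Theorem 1 and Remark 3], with $d$ as the distortion, is
$$R(\Delta)=\min\big\{I(S;\hat Y):\ \mathbb E\,d(Y,\hat Y)\le\Delta\big\},$$
where the minimum is over mappings $p_{\hat Y|S,Y}$ into $\mathcal Y$. Thus
$$F(\epsilon)=\min_{\Delta\ge0}\ \{R(\Delta)+\epsilon\Delta\}.$$
When $S=Y$, $R$ is the rate-distortion function of the prior. We write $F$ for $F(\epsilon)$.

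**Definition 4.** A *score* is a family of $\epsilon$-Lipschitz functions $f_s:\mathcal Y\to\mathbb R$ such that $\sum_sp(s)e^{f_s(y)}\le1$ for all $y\in\mathcal Y$.

**Lemma 1.** *We have $F=\max\mathbb Ef_S(Y)$, where the maximum is over scores. Every score satisfies $\mathbb E[f_S(Y)^+]\le F+1$.*

*Proof.* Insert (1) in the definition of $F$. The objective $\mathbb E[\psi(S,\hat Y)+\epsilon d(Y,\hat Y)]$ is affine in the mapping, which ranges over a compact convex set. It is also affine in $\psi$, which ranges over a convex set. The minimax theorem gives $F=\sup_\psi\mathbb Ef_S(Y)$, where
$$f_s(y)=\min_{y'}\{\psi(s,y')+\epsilon d(y,y')\}.$$
This $f$ is $\epsilon$-Lipschitz and at most $\psi$, so it is a score. It equals $\psi$ if $\psi$ is already a score. The supremum is attained because the scores with $\mathbb Ef_S(Y)\ge0$ form a nonempty compact set.

For the last claim, $\log((1+e^f)/2)$ is a score whenever $f$ is, and it is at least $f^+-\log2$. ∎

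### B. Application examples

Any mapping bounds $F$ from above, and any score bounds it from below.

**Example 1 (Counting query).** Let $S=Y\in\{0,\dots,n\}$ be a count, with $d(y,y')=|y-y'|$. Rounding down to a multiple of $\lceil1/\epsilon\rceil$ shows that $F\le\log(1+\epsilon n)+1$ for every prior. For the uniform prior,
$$f_s(y)=\log\big((n+1)\tanh(\epsilon/2)\big)-\epsilon|y-s|$$
is a score, so $F\ge\log((n+1)\tanh(\epsilon/2))$. By Theorem 1 below, the logarithmic growth found in [1, Theorem 4] is the fastest possible for a perturbed count.

**Example 2 (Relatives).** Let $S=Y$ consist of $n/m$ independent fair bits, each copied into $m$ records. Then
$$F=\frac nm\log\frac2{1+e^{-\epsilon m}}.$$
For the upper bound, flip each group with probability $1/(1+e^{\epsilon m})$. For the lower bound, the displayed value minus $\epsilon d(y,s)$ is a score.

## IV. Leakage Results

Throughout this section,
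$$\lambda=\log\big(64(2+\log|\mathcal Y|)\big).$$
For databases over a fixed alphabet, $\lambda=\log n+O(1)$.

### A. A private decoder

Suppose Bob has narrowed the secret down to a list. We construct an $\epsilon$-DP mapping that identifies the true entry. The decoder sends its unused probability to a failure symbol $\bot$, and the next lemma ensures that this symbol is private as well.

**Lemma 2.** *Let $0<\gamma\le1$, and let $o_1,\dots,o_N$ be $\epsilon$-regular functions bounded by $1/\gamma$. Suppose that at each $y$ some $N-1$ of them sum to at most $\gamma^2/8$. Then*
$$M(m|y)=\frac{o_m(y)}{1+o_m(y)},\qquad M(\bot|y)=1-\sum_mM(m|y)$$
*defines an $\epsilon$-DP mapping.*

*Proof.* Each $M(m|\cdot)=1/(1+1/o_m)$ is $\epsilon$-regular. Fix $y,y'$ and put $\theta=e^{-\epsilon d(y,y')}$. Let $m$ be the exceptional index at $y'$, and set $a=M(m|y')$ and $b=\sum_{m'\ne m}M(m'|y')$. Then $1-a\ge\gamma/2$ and $b\le\gamma^2/8$. Hence $2b\le(1-a)^2$, and in particular $M(\bot|y')=1-a-b>0$.

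Regularity gives
$$M(\bot|y)\le\frac{1-a}{1-a+\theta a}-\theta b.$$
Therefore
$$M(\bot|y')-\theta M(\bot|y)\ge(1-\theta)\left[\frac{(1-a)^2}{1-a+\theta a}-(1+\theta)b\right]\ge0.\qquad∎$$

**Lemma 3.** *Let $f$ be a score, $N\ge2$ and $0<\gamma\le1$. Form a list $S^{(1)},\dots,S^{(N)}$ by placing $S$ at an independent uniform position $J$ and filling the other positions with independent draws from $p_S$. There are $\epsilon$-DP mappings, one for each list, such that*
$$\Pr\{U\ne J\}\le\Pr\{f_S(Y)<\log N+\lambda+8\log(1/\gamma)\}+3\gamma.$$

*Proof.* Put $w_m=e^{f_{S^{(m)}}}/N$ and $w_{-m}=\sum_{m'\ne m}w_{m'}$. Set
$$T=\frac{2+\log|\mathcal Y|}{\gamma},\qquad\beta=\frac{\gamma^2}8,\qquad\alpha=\frac{\beta^2\gamma^2}T.$$
The list entries are i.i.d., and $e^x\le1+2x$ on $[0,1]$. So for each fixed $y$ we have $\mathbb E\exp\sum_m\min\{1,w_m(y)\}\le e^2$. Except with probability $|\mathcal Y|e^{2-T}\le\gamma$, the list therefore satisfies
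$$\sum_m\min\{1,w_m(y)\}\le T\quad\text{for all }y\in\mathcal Y.\tag{3}$$
If (3) fails, always output $\bot$. Otherwise define the $\epsilon$-regular functions
$$o_m=\min\left\{\frac1\gamma,\ \alpha w_m,\ \max\Big\{\frac\beta T,\frac1{\gamma^2w_{-m}}\Big\}\right\}.$$

We check the hypothesis of Lemma 2 at a point $y$. If $o_m(y)>\beta/T$ for some $m$, then $w_{-m}(y)<T/(\beta\gamma^2)$, so the other functions sum to at most $\alpha w_{-m}(y)\le\beta$. If there is no such $m$, then $o_m(y)\le(\beta/T)\min\{1,w_m(y)\}$ for all $m$, and the whole sum is at most $\beta$ by (3). We may thus use the mapping of Lemma 2.

The entries other than $S^{(J)}$ are independent of $Y$, so $w_{-J}(Y)\le1/\gamma$ except with probability $\gamma$. The condition $\alpha w_J(Y)\ge1/\gamma$ is equivalent to $f_S(Y)\ge\log N+\lambda+8\log(1/\gamma)$. When both conditions and (3) hold, $o_J(Y)=1/\gamma$, and $U=J$ with probability $1/(1+\gamma)\ge1-\gamma$. ∎

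Under a general prior $f_S(Y)$ need not concentrate, so we let the length of the list vary.

**Lemma 4.** *Let $f$ be a score and $K$ a nonnegative integer-valued function of $(S,Y)$. There are side information $Z$ and $\epsilon$-DP mappings $M_z$ such that $I(Y;Z|S)\le H(K|S)$ and*
$$I(S;U|Z)\ge\mathbb E\big[K\,\mathbf 1\{f_S(Y)\ge K\}\big]-9\log(\mathbb EK+2)-\lambda-6.$$

*Proof.* Condition on $K=k$, an event of probability $\pi_k>0$. Since $\pi_kp(s|k)\le p(s)$, the family $f+\log\pi_k$ is a score for the conditional law. Put
$$r_k=k+\log\pi_k-\lambda-8\log(k+2),\qquad e_k=\Pr\{f_S(Y)<k\mid K=k\}.$$

If $r_k\ge\log2$, apply Lemma 3 to the conditional law with $N=\lfloor e^{r_k}\rfloor$ and $\gamma=1/(k+2)$. Let $Z$ consist of $k$ and the list. The error probability is at most $e_k+3/(k+2)$. Given $Z$, the position $J$ is uniform and $J\to S\to U$ is a Markov chain. Since $r_k-\log2\le\log N\le k$, Fano's inequality gives
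$$I(S;U|Z,K=k)\ge r_k-ke_k-5.$$
If $r_k<\log2$, use an empty list and a constant output. The same bound then holds trivially.

Averaging over $k$ gives the lower bound
$$\mathbb E\big[K\mathbf 1\{f_S(Y)\ge K\}\big]-H(K)-8\,\mathbb E\log(K+2)-\lambda-5.$$
Now apply (2) and Jensen's inequality. Finally, the list is independent of $Y$ given $(S,K)$, so $I(Y;Z|S)\le H(K|S)$. ∎

### B. Leakage with side information

**Theorem 1.** *For every prior $p_{S,Y}$, every metric $d$ and every $\epsilon>0$,*
$$F-10\log(F+3)-\lambda-8\ \le\ L^+(\epsilon)\ \le\ F.$$
*The lower bound is achieved with $I(Y;Z|S)\le1+\log(F+2)$.*

*Proof.* For the upper bound, fix $Z$ and $(M_z)$. Draw $\hat Y$ from the mapping that attains $F$, independently of $(Z,U)$ given $(S,Y)$. Then
$$I(S;U|Z)\le I(S;\hat Y|Z)+I(S,Y;U|\hat Y,Z).$$
The first term is at most
$$I(S,Z;\hat Y)=I(S;\hat Y)+I(Z;\hat Y|S)\le I(S;\hat Y)+I(Z;Y|S).$$
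The second is at most
$$\mathbb E\,D\big(M_Z(\cdot|Y)\,\|\,M_Z(\cdot|\hat Y)\big)\le\epsilon\,\mathbb E\,d(Y,\hat Y).$$
Adding the two bounds gives $L^+\le F$.

For the lower bound, take an optimal score and let $K=\lfloor f_S(Y)^+\rfloor$. Then $K\mathbf 1\{f_S(Y)\ge K\}=K$, and Lemma 1 gives $F-1\le\mathbb EK\le F+1$. By Lemma 4,
$$I(S;U|Z)\ge F-9\log(F+3)-\lambda-7.$$
By (2), $I(Y;Z|S)\le H(K)\le1+\log(F+2)$. ∎

So differential privacy protects a secret against informed adversaries only to the extent that the secret can be hidden by changing few records. The whole tradeoff curve of [1] can be read off from this leakage.

**Corollary 1.** *For every $\Delta\ge0$,*
$$0\le R(\Delta)-\sup_{\epsilon>0}\{L^+(\epsilon)-\epsilon\Delta\}\le11\log(3+\log|\mathcal Y|)+13.$$

*Proof.* The function $R$ is convex, continuous and nonincreasing, so $R(\Delta)=\sup_{\epsilon>0}\{F(\epsilon)-\epsilon\Delta\}$. Apply Theorem 1 and the bound $F\le\log|\mathcal Y|$. ∎

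**Remark 1.** An error of order $\log F$ cannot be avoided. Let $S=Y$ be one uniform record and let $\epsilon\ge1$. Then $F\to\epsilon$ as $|\mathcal X|\to\infty$. Under any prior on one record, the posterior-to-prior ratio $h$ of an $\epsilon$-DP output has mean one and lies in $[m,e^\epsilon m]$, where $m=\min h$. Since $\mathbb E\log h\le0$,
$$\mathbb E[h\log h]\le\mathbb E[(h-m)\log h]\le(1-m)(\epsilon+\log m).$$
Treating $m\le\epsilon^{-1/2}$ and $m>\epsilon^{-1/2}$ separately gives $L^+\le\epsilon-\frac12\log\epsilon$.

### C. Side information about the secret alone

Now let $Y$ be a database whose records are independent given $S$. They need not be identically distributed. This covers the usual statistical models, with $S$ as the parameter.

Here we can take $I(Y;Z|S)=0$. The key fact is that the conditional variance of an optimal score is controlled by its mean, whatever the number of records.

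**Lemma 5.** *If the records are independent given $S$, then every optimal score satisfies*
$$\mathbb E\operatorname{Var}\big(f_S(Y)\mid S\big)\le576(1+\epsilon)^2F.$$

*Proof.* For distributions $P,P'$ on $\mathcal X$, let
$$D_\epsilon(P\|P')=\max_\phi\ \{\mathbb E_P\phi-\log\mathbb E_{P'}e^\phi\},$$
where the maximum is over functions with $\max\phi-\min\phi\le\epsilon$.

*Step 1: a triangle inequality.* We claim that for all distributions $Q,Q'$,
$$D_\epsilon(P\|P')\le4\epsilon\|Q-Q'\|_1+72(1+\epsilon)\big[D(Q\|P)+D(Q'\|P')\big].\tag{4}$$
Shift the optimal $\phi$ so that $\mathbb E_{P'}e^\phi=1$, which forces $|\phi|\le\epsilon$. Then $D_\epsilon(P\|P')=\sum_xt(x)$, where $t=P\phi-P'(e^\phi-1)$. Fix $x$ and put $w=|\sqrt P-\sqrt{P'}|$. We have
$$t\le\epsilon|P-P'|\qquad\text{and}\qquad t\le9(1+\epsilon)w^2.$$
The first bound follows from $e^\phi-1\ge\phi$. It implies the second when $P\ge4P'$, since then $|P-P'|\le3w^2$. When $P<4P'$, maximizing over $\phi$ gives
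$$t\le P\log(P/P')-P+P'\le(P-P')^2/P'\le9w^2.$$

Let $v=|\sqrt P-\sqrt Q|+|\sqrt{P'}-\sqrt{Q'}|$. If $v\ge w/2$, then
$$t\le72(1+\epsilon)\big[(\sqrt P-\sqrt Q)^2+(\sqrt{P'}-\sqrt{Q'})^2\big].$$
If $v<w/2$, then $|\sqrt Q-\sqrt{Q'}|\ge w/2$ and $\sqrt Q+\sqrt{Q'}\ge(\sqrt P+\sqrt{P'})/2$, so $t\le4\epsilon|Q-Q'|$. Summing over $x$ and using $\sum_x(\sqrt P-\sqrt Q)^2\le D(Q\|P)$ proves (4).

*Step 2: a posterior sample is close to the secret.* Let $\hat Y$ attain $F$, and write $I=I(S;\hat Y)$ and $\Delta=\mathbb E\,d(Y,\hat Y)$. Let $(S',Y')$ be a conditionally independent copy of $(S,Y)$ given $\hat Y$. Denote by $P_{s,i}$ the law of $Y_i$ given $S=s$, and by $Q_i,Q_i'$ the laws of $Y_i,Y_i'$ given $(S,S')$. Then
$$\sum_i\mathbb E\|Q_i-Q_i'\|_1\le2\,\mathbb E\,d(Y,Y')\le4\Delta.$$
Because the records are independent given $S$,
$$\sum_i\mathbb E\,D(Q_i\|P_{S,i})=\sum_iI(Y_i;S'|S)\le I(Y;S'|S)\le I(\hat Y;S')=I.$$
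The same bound holds for the primed quantities. By (4),
$$\sum_i\mathbb E\,D_\epsilon(P_{S,i}\|P_{S',i})\le16\epsilon\Delta+144(1+\epsilon)I\le144(1+\epsilon)F.\tag{5}$$

*Step 3: resampling one record.* Fix $i$. Draw $X\sim P_{S,i}$, independently of everything else given $S$. Write $y^{i,x}$ for $y$ with its $i$th record replaced by $x$, and define
$$\tilde f_s(y,x)=\log\frac{e^{f_s(y)}+e^{f_s(y^{i,x})}}2,\qquad\delta_i=f_S(Y)-f_S(Y^{i,X}).$$
The pairs $(S,Y^{i,X})$ and $(S,Y)$ have the same law, so
$$\mathbb E\tilde f_S(Y,X)=F+\mathbb E\log\cosh(\delta_i/2).$$
The function $\tilde f_s$ is $\epsilon$-Lipschitz in $y$ and varies by at most $\epsilon$ in $x$. Replacing $Y$ by $\hat Y$ and then using the definition of $D_\epsilon$ gives
$$\mathbb E\tilde f_S(Y,X)\le\epsilon\Delta+\mathbb E\,D_\epsilon(P_{S,i}\|P_{S',i})+\mathbb E\log\sum_xP_{S',i}(x)e^{\tilde f_S(\hat Y,x)}.$$
Since $\sum_sp(s)e^{\tilde f_s(y,x)}\le1$, formula (1) bounds the last term by $I(S;\hat Y,S')=I$. As $F=I+\epsilon\Delta$, we obtain
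$$\mathbb E\log\cosh(\delta_i/2)\le\mathbb E\,D_\epsilon(P_{S,i}\|P_{S',i}).\tag{6}$$

Integrating $\tanh u\ge u/(1+u)$ gives $\log\cosh u\ge u^2/(2+2|u|)$. Since $|\delta_i|\le\epsilon$, it follows that $\delta_i^2\le8(1+\epsilon)\log\cosh(\delta_i/2)$. The Efron–Stein inequality [30] bounds the expected conditional variance by $\frac12\sum_i\mathbb E\delta_i^2$. Combining this with (5) and (6) proves the lemma. ∎

**Theorem 2.** *If the records are independent given $S$, there are side information $Z$ with $Z\to S\to Y$ and $\epsilon$-DP mappings $M_z$ such that $I(S;U|Z)\ge F-\eta(F)$, where*
$$\eta(F)=17\big((1+\epsilon)(F+1)\big)^{2/3}+9\log(F+3)+\lambda+7.$$

*Proof.* Let $\mu_s$ and $v_s$ be the mean and variance of an optimal score $f_S(Y)$ given $S=s$. Put
$$a_s=(\mu_s^+v_s)^{1/3},\qquad K=\lfloor(\mu_S-a_S)^+\rfloor.$$
Given $S=s$, we have $K\Pr\{f_s(Y)<K\mid S=s\}\le a_s$. Indeed, the left side is zero if $K=0$ or $v_s=0$. Otherwise it is at most $\mu_sv_s/a_s^2=a_s$ by Chebyshev's inequality. Hence
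$$\mathbb E\big[K\mathbf 1\{f_S(Y)\ge K\}\big]\ge F-1-2\,\mathbb Ea_S.$$
By Lemma 1, $\mathbb EK\le\mathbb E\mu_S^+\le F+1$. By Hölder's inequality and Lemma 5,
$$\mathbb Ea_S\le\big(576(1+\epsilon)^2(F+1)^2\big)^{1/3}.$$
Apply Lemma 4, noting that $H(K|S)=0$. ∎

Calmon and Fawaz suggest removing the dependence on the prior by maximizing their minimum leakage over priors [1, Section V]. In Lagrangian form, the resulting quantity is the worst-case leakage of differential privacy.

**Corollary 2.** *Fix $p_{Y|S}$ with conditionally independent records, and let $F^*=\max_{p_S}F(\epsilon)$. Then*
$$F^*-\eta(F^*)\le\sup_{p_S}L(\epsilon)\le F^*.$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, apply Theorem 2 to a maximizing prior and choose the best value $z$. Conditioning on $Z=z$ changes $p_S$ but not $p_{Y|S}$. ∎

### D. Leakage without side information

From here on $S=Y$, which is the setting of [1, Theorem 4].

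Consider the following form of randomized response. Let $k=\lceil\epsilon\rceil$, $\epsilon_0=\epsilon/k$ and $\theta=\tanh(\epsilon_0/2)$. For each $i\le n$ and $j\le k$, independently release a uniformly random function $\sigma_{ij}:\mathcal X\to\{\pm1\}$ and a sign $B_{ij}$ with conditional mean $\theta\sigma_{ij}(Y_i)$. Each record affects $k$ signs, each by a likelihood ratio of at most $e^{\epsilon_0}$, so the mapping is $\epsilon$-DP. Call its output $U_{\rm RR}$.

**Theorem 3.** *For every prior on databases and every $\epsilon>0$,*
$$\frac{\min\{\epsilon,1\}}{20}\,F(\epsilon)\le I(Y;U_{\rm RR})\le L(\epsilon)\le F(\epsilon).$$

*Proof.* Only the first inequality remains to be shown. Let $U_{-ij}$ be the output without $(\sigma_{ij},B_{ij})$, and let $q_{ij}$ be the posterior of $Y_i$ given $U_{-ij}$. The signs are independent given $Y$ and the functions, so the chain rule yields
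$$I(Y;U_{\rm RR})\ge\sum_{i,j}I(Y;B_{ij}\mid U_{-ij},\sigma_{ij}).$$
The function $\sigma_{ij}$ is independent of $(Y,U_{-ij})$. By Pinsker's inequality, each term is therefore at least
$$\frac{\theta^2}2\,\mathbb E\operatorname{Var}_{q_{ij}}(\sigma_{ij})=\frac{\theta^2}2\,\mathbb E\Big[1-\sum_xq_{ij}(x)^2\Big].$$

Let $\hat Y$ be a sample from the posterior of $Y$ given $U_{\rm RR}$. By Jensen's inequality, the last expectation is at least $\Pr\{Y_i\ne\hat Y_i\}$. Hence $I(Y;U_{\rm RR})\ge\frac12k\theta^2\,\mathbb E\,d(Y,\hat Y)$. Also $I(Y;\hat Y)\le I(Y;U_{\rm RR})$, so
$$F\le\big(1+2\epsilon_0/\theta^2\big)\,I(Y;U_{\rm RR}).$$
Since $\epsilon_0\le1$, we have $\theta\ge0.46\,\epsilon_0$, and the factor is at most $1+9.5/\epsilon_0$. To finish, note that $\epsilon_0=\epsilon$ if $\epsilon\le1$, and $\epsilon_0>1/2$ otherwise. ∎

Thus for $\epsilon\ge1$, a centralized mapping tailored to the prior leaks at most 20 times as much as one fixed local mapping.

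For small $\epsilon$ the factor $\epsilon$ is necessary. Independent fair bits have $F\sim\epsilon n/2$ by Example 2, while $L=O(\epsilon^2n)$. The next two sections give a characterization that does not deteriorate as $\epsilon\to0$.

## V. Comparison of Privacy Metrics

We return to a general metric space, still with $S=Y$. The information privacy of [1] is a uniform bound on the magnitude of
$$\imath(y;u)=\log\frac{p_{Y|U}(y|u)}{p(y)},$$
whose mean is the average leakage. For the class of differentially private mappings, one function controls both the mean and the upper tail of this quantity.

**Theorem 4.** *For every prior and every $\epsilon>0$ there is an exposure function $g:\mathcal Y\to\mathbb R$ with the following properties.*

*(a) For every $\epsilon$-DP mapping, every output $u$ of positive probability and every $t\ge0$,*
$$\Pr\{\imath(Y;u)>g(Y)+t\mid U=u\}\le e^{-t}.$$

*(b) There is a $4\epsilon$-DP mapping such that, for every output $u$ and every $t\ge0$,*
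$$\Pr\{\imath(Y;u)<g(Y)-t\mid U=u\}\le e^{-t/2}.$$

*(c) We have $L(\epsilon)\le\mathbb Eg(Y)\le L(4\epsilon)$ and $\mathbb E[g(Y)^+]\le\mathbb Eg(Y)+1/e$.*

*Proof.* Let $\mathcal H$ be the compact set of $\epsilon$-regular functions $h$ with $\mathbb Eh(Y)=1$. Choose $w$ to maximize $\mathbb E\log w(Y)$ over the convex hull of $\{h^2:h\in\mathcal H\}$. Write it as a finite mixture $w=\sum_u\pi_uh_u^2$ with all $\pi_u>0$, and set $g=\log w$. The derivative of the objective at $w$ toward any $h^2$ is nonpositive, so
$$\mathbb E\big[h(Y)^2e^{-g(Y)}\big]\le1\qquad\text{for all }h\in\mathcal H.\tag{7}$$

For an $\epsilon$-DP mapping, $h=M(u|\cdot)/p_U(u)$ belongs to $\mathcal H$, and the posterior is $ph$. Thus (7) reads
$$\mathbb E\big[e^{\imath(Y;u)-g(Y)}\mid U=u\big]\le1.$$
Markov's inequality gives (a), and Jensen's inequality gives $I(Y;U)\le\mathbb Eg(Y)$.

For (b), let $M(u|y)=\pi_uh_u(y)^2/w(y)$. The numerator and denominator are $2\epsilon$-regular, so $M$ is $4\epsilon$-DP. By (7), $p_U(u)\le\pi_u$ for all $u$, which forces $p_U=\pi$. Hence $\imath(y;u)=2\log h_u(y)-g(y)$, and
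$$\mathbb E\big[e^{(g(Y)-\imath(Y;u))/2}\mid U=u\big]=\mathbb Eh_u(Y)=1.$$
Markov's inequality gives (b), and Jensen's inequality gives $I(Y;U)\ge\mathbb Eg(Y)$.

Finally, (7) with $h=1$ gives $\mathbb Ee^{-g(Y)}\le1$. The last claim in (c) follows from $(-g)^+\le e^{-g}/e$. ∎

**Remark 2.** By (c), the set $\{g>(L(4\epsilon)+1)/\beta\}$ has prior probability at most $\beta$. This one exceptional set serves all $\epsilon$-DP mappings and all their outputs. Outside it, (a) turns a bound on average leakage into a probabilistic form of information privacy. Parts (a) and (b) also extend the max-information tail bounds of [8] from product priors to all priors, with a converse.

## VI. Leakage and the Geometry of the Prior

For $A\subseteq\mathcal Y$, let
$$A^r=\{y:d(y,A)\le r\},\qquad c(A)=\mathbb E\,e^{-\epsilon d(Y,A)},$$
with $c(\emptyset)=0$. The number $c(A)$ is the mass of a soft neighborhood of $A$ of width $1/\epsilon$, and $c(A)/p(A)\ge1$ measures how much $A$ expands.

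Let $g$ be the exposure function. Taking $h=e^{-\epsilon d(\cdot,A)}/c(A)$ in (7) gives
$$\mathbb E\big[e^{-g(Y)}\mathbf 1_A(Y)\big]\le c(A)^2.\tag{8}$$

Below, $\mathcal P$ ranges over partitions of the support of $p$, and $H(\mathcal P)$ is the entropy of the cell containing $Y$.

### A. Priors with large leakage

Define
$$\Pi_{\max}(\epsilon)=\max_{\mathcal P}\Big\{H(\mathcal P)-2\sum_{A\in\mathcal P}p(A)\log\frac{c(A)}{p(A)}\Big\}.$$
This is large when the prior can be cut into many cells that expand little. For example, $N$ equally likely clusters at mutual distance at least $(\log N)/\epsilon$ give $\Pi_{\max}\ge\log(N/4)$. The next theorem shows that a partition into poorly expanding cells is the only source of leakage.

**Theorem 5.** *For every prior and every $\epsilon>0$,*
$$L(\epsilon)-2\log(L(\epsilon)+2)-7\ \le\ \Pi_{\max}(\epsilon)\ \le\ L(4\epsilon).$$

*Proof.* The objective equals $\sum_Ap(A)\log(p(A)/c(A)^2)$. By (8) and Jensen's inequality,
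$$\log\frac{p(A)}{c(A)^2}\le\mathbb E[g(Y)\mid Y\in A].$$
Hence $\Pi_{\max}(\epsilon)\le\mathbb Eg(Y)\le L(4\epsilon)$.

For the other direction, take an $\epsilon$-DP mapping and write $I=I(Y;U)$. The strong functional representation lemma [31] provides a random variable $W$, independent of $Y$, such that $U$ is a function of $(Y,W)$ and
$$H(U|W)\le I+\log(I+1)+4.$$
Let $K=\lfloor\imath(Y;U)^+\rfloor$. Since $\mathbb Ee^{-\imath(Y;U)}\le1$, we have $I-1\le\mathbb EK\le I+1$.

For each value of $W$, the pair $(U,K)$ defines a partition. Its cell $A$ with label $(u,k)$ satisfies $c(A)\le e^{-k}$. This is trivial for $k=0$. For $k\ge1$, the $\epsilon$-regular function $h=M(u|\cdot)/p_U(u)$ is at least $e^k$ on $A$. It is therefore at least $e^{k-\epsilon d(\cdot,A)}$ everywhere, and it has mean one.

Averaging over $W$ and using (2),
$$\Pi_{\max}(\epsilon)\ge2\,\mathbb EK-H(U|W)-H(K)\ge I-2\log(I+2)-7.$$
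Let $I$ tend to $L(\epsilon)$. ∎

### B. Priors with small leakage

**Definition 5.** For $\kappa\ge0$, a distribution $q$ on $\mathcal Y$ is *$(\epsilon,\kappa)$-expanding* if
$$q(B^r)\ge q(B)^{3/4}-e^{\kappa-\epsilon r}\qquad\text{for all }B\subseteq\mathcal Y\text{ and }r\ge0.$$

Let $\kappa_\epsilon(A)$ be the least $\kappa$ for which $p(\cdot|A)$ is $(\epsilon,\kappa)$-expanding, and define
$$\Pi_{\min}(\epsilon)=\min_{\mathcal P}\Big\{H(\mathcal P)+\sum_{A\in\mathcal P}p(A)\kappa_\epsilon(A)\Big\}.$$
The cell containing $Y$ acts as a latent variable. The first term is the cost of revealing it, and the second accounts for what can leak once it is known.

**Example 3 (Independent records).** For a product distribution $q$, Marton's inequality [30] shows that one of $q(B)$ and $1-q(B^r)$ is at most $e^{-r^2/(2n)}$. Hence
$$q(B)^{3/4}-q(B^r)\le e^{-3r^2/(8n)}\le e^{2\epsilon^2n/3-\epsilon r}.$$
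The trivial partition then gives $\Pi_{\min}(\epsilon)\le2\epsilon^2n/3$, which is the known order of the leakage.

**Theorem 6.** *For every prior and every $\epsilon>0$,*
$$\tfrac18\,\Pi_{\min}(\epsilon/8)-2\ \le\ L(\epsilon)\ \le\ 2\,\Pi_{\min}(7\epsilon)+43.$$

*Proof. Upper bound.* Let $q$ be $(7\epsilon,\kappa)$-expanding, and let $h$ be $\epsilon$-regular with $\mathbb E_qh=1$. For $x\ge0$, take $B=\{h\ge e^x\}$ and $r=(x+\kappa)/(8\epsilon)$. On $B^r$ we have $h\ge e^{x-\epsilon r}$, so
$$q(B)^{3/4}\le e^{\epsilon r-x}+e^{\kappa-7\epsilon r}=2e^{(\kappa-7x)/8}.$$
Consequently
$$\mathbb E_qh^{13/12}\le1+\frac{13}{12}\int_0^\infty e^{13x/12}\,2^{4/3}e^{(\kappa-7x)/6}\,dx\le34e^{\kappa/6}.$$
By Jensen's inequality under the distribution $qh$,
$$\mathbb E_q[h\log h]\le12\log\mathbb E_qh^{13/12}\le2\kappa+43.$$
So every $\epsilon$-DP mapping leaks at most $2\kappa+43$ under $q$. Let $V$ be the cell of $Y$ in a partition attaining $\Pi_{\min}(7\epsilon)$. The upper bound follows from $I(Y;U)\le H(V)+I(Y;U|V)$.

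*Lower bound: finding one cell.* Let $\ell\ge1$, and let $G$ be a subset of the support with $g\le\ell$ on $G$ and $p(G)\ge e^{-\ell}$. Choose a nonempty $A\subseteq G$ that minimizes $c(A)/p(A)^{3/4}$. By (8), $c(A)^2\ge e^{-\ell}p(A)$. Comparing $A$ with $G$ gives
$$e^{-\ell/2}p(A)^{-1/4}\le\frac{c(A)}{p(A)^{3/4}}\le\frac{c(G)}{p(G)^{3/4}}\le e^{3\ell/4}.$$
It follows that $p(A)\ge e^{-5\ell}$ and $c(A)\ge e^{-3\ell}$.

Let $q=p(\cdot|A)$. By minimality, every $B\subseteq A$ satisfies $c(B)\ge c(A)q(B)^{3/4}$. Fix such a $B$ and put $B'=A\setminus B^r$. Every point $y$ is at distance at least $r/2$ from one of $B$ and $B'$, and at distance at least $d(y,A)$ from the other. Therefore
$$c(B)+c(B')\le c(A)+e^{-\epsilon r/2}.$$
Divide by $c(A)$ and use $q(B')^{3/4}\ge q(B')=1-q(B^r)$. This gives
$$q(B^r)\ge q(B)^{3/4}-e^{3\ell-\epsilon r/2}.$$
A general set $B$ may be replaced by $B\cap A$. Hence $q$ is $(\epsilon/2,3\ell)$-expanding.

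*Lower bound: building the partition.* Proceed through the levels $\ell=1,2,\dots$ in order. While the uncovered part $G$ of $\{g\le\ell\}$ in the support has mass at least $e^{-\ell}$, remove a cell $A\subseteq G$ as above and give it the label $\ell$. The support is finite, so it is eventually covered.

Let $\Lambda$ be the label of the cell containing $Y$. The stopping rule gives $\Pr\{\Lambda>\ell\}\le\Pr\{g(Y)>\ell\}+e^{-\ell}$. Summing over $\ell$ and using Theorem 4(c),
$$\mathbb E\Lambda\le1+\mathbb E[g(Y)^+]+\frac1{e-1}\le L(4\epsilon)+2.$$
A cell with label $\ell$ has $\log(1/p(A))\le5\ell$ and $\kappa_{\epsilon/2}(A)\le3\ell$. Thus
$$\Pi_{\min}(\epsilon/2)\le8\,\mathbb E\Lambda\le8L(4\epsilon)+16.$$
Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎

The constants in Theorems 4–6 do not depend on the number of records, the alphabet, the metric or $\epsilon$.

## VII. Conclusions

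The convex program that Calmon and Fawaz offered as an alternative to differential privacy also computes what differential privacy can leak. With side information it does so for every secret, up to a logarithmic term. Without side information, for the whole database and $\epsilon\ge1$, it does so up to a constant factor. At every $\epsilon$, the leakage about the database is governed by the expansion of the prior.

The results concern pure differential privacy on finite alphabets, and the optimization problems can have size exponential in $n$. Theorems 4–6 lose a constant factor in $\epsilon$, and we do not know how far it can be reduced. For a general secret under a fixed prior with no side information, we have proved only the upper bound $L\le F$.
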